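\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cl}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\LOG}{\cl{LOG}}
\newcommand{\NE}{\cl{NE}}
\newcommand{\RE}{\cl{RE}}
\newcommand{\RC}{\cl{RC}}
\newcommand{\CC}{\cl{C}}
\newcommand{\PT}{\cl{PTIME}}
\newcommand{\NP}{\cl{NP}}
\newcommand{\coNP}{\cl{coNP}}
\newcommand{\PS}{\cl{PSPACE}}
\newcommand{\NEXP}{\cl{NEXP}}
\newcommand{\BH}{\mathsf{BH}}
\newcommand{\coBH}{\mathsf{coBH}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\lolli}{\multimap}

\title{Tight Bounds for Verifying, Eliminating and Constructing Equilibria in Individual Resource Games\\ over MULT, MLL and MALL}
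\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Troquard's individual resource games, agents contribute resources to a common pool, and both resources and goals are formulas of Linear Logic. Three problems arise: whether a profile is a Nash equilibrium, and whether a redistribution of the endowments can eliminate or construct an equilibrium outcome. Troquard proved them \PS-complete for multiplicative-additive Linear Logic (MALL). He left gaps for the multiplicative fragment MLL and for the fragment MULT of bags of atoms.

We close these gaps, for linear and affine reasoning and for dichotomous and parsimonious preferences. When the number of players is part of the input:
\begin{itemize}
\item In MLL, verification and elimination are \cl{P^{NP||}}-complete and construction is \cl{\Sigma_2^p}-complete. In the linear case this improves both the upper and the lower bound for all three problems.
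\item In Linear MULT, the three problems are complete for \coNP, \NP\ and \cl{P^{NP[1]}} respectively. In Affine MULT, construction is \NP-complete.
\item In linear First-Order MALL with function symbols, the problems are \cl{P^{NEXP||}}-complete, except for dichotomous construction, which is complete for $\NEXP\lor\cl{coNEXP}$. The \NEXP-completeness stated by Troquard for this logic holds if and only if $\NEXP=\cl{coNEXP}$.
\end{itemize}
We also classify the problems for every fixed number of players. In MLL, each player adds exactly two levels of the Boolean hierarchy to verification, whereas two players already make construction \cl{\Sigma_2^p}-complete.
\end{abstract}

\section{Introduction}

An agent who owns resources must decide which of them to make available to a group. The decision depends on what the others provide and on what can be produced from the total. An authority that can move resources between owners can therefore change which outcomes are stable.

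Individual resource games, introduced by Troquard~\cite{Tr16,Tr20}, model this situation in Linear Logic~\cite{Girard}. Each player has a bag of formulas and a goal. She contributes a part of her bag, and she is satisfied when her goal is provable from all the contributions. With \emph{dichotomous} preferences she cares only about being satisfied. With \emph{parsimonious} preferences she breaks ties in favour of contributing less. Three questions are asked about a profile:
\begin{itemize}
\item Is it a Nash equilibrium? (\NE)
\item Is there a redistribution after which no equilibrium has its outcome? (\RE)
\item Is there a redistribution after which some equilibrium has its outcome? (\RC)
\end{itemize}

The main theorem of~\cite{Tr20} is that the three problems are \PS-complete for MALL. The bounds obtained there for weaker logics do not match. For Linear MLL, the problems are shown to be \NP-hard or \coNP-hard, and to lie in \cl{\Pi_2^p}, \cl{\Sigma_2^p} and \cl{\Sigma_3^p} respectively. For MULT the results are upper bounds. Finding tight bounds is posed as an open problem in~\cite[Section~7]{Tr20}, and we know of no later solution. We give a classification that contains the theorem on MALL and solves this problem. It is stated in Theorem~\ref{thm:main} and Table~\ref{tab:main}.

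\paragraph{Logic: one encoding for all variants.}
We translate satisfiability into sequents whose provability is the same in linear, affine, classical and intuitionistic calculi. This lets us prove each lower bound once for all variants of MLL. It turns out that weakening has no effect on the complexity of the three problems in MLL. It does have an effect in MULT.

\paragraph{Game theory: two questions per player.}
To know whether a player wants to deviate, it is enough to ask whether she is satisfied and whether some suitable deviation would satisfy her. The deviation can be guessed together with its proof. Hence $2n$ parallel queries decide whether a profile of $n$ players is an equilibrium. We show that in MLL, with parsimonious preferences, every computation with $2n$ parallel \NP\ queries can be simulated in this way.

\paragraph{Algorithms and complexity: the cost of redistributing.}
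Construction behaves differently in each logic. In MLL, the choice of a redistribution adds a quantifier alternation. In First-Order MALL, a single query can examine all redistributions. In Linear MULT with at least two players, a separating hyperplane reduces the problem to one dimension. As a result, construction is \coNP-complete with one player but \NP-complete with two or more.

\paragraph{Outline.}
Section~\ref{sec:logic} presents the logics and the encodings, and Section~\ref{sec:games} the games. Sections~\ref{sec:dicho} and~\ref{sec:parsi} treat the two kinds of preferences. Section~\ref{sec:examples} gives two small examples, and Section~\ref{sec:concl} assembles the classification. Appendix~\ref{app} defines the complexity classes and proves the normal form used in the reductions.

\section{Resources and Linear Logic}\label{sec:logic}

\subsection{Formulas and sequents}

We use the standard sequent calculi~\cite{Troelstra}. MLL has the multiplicative connectives, among them $\one$, $\otimes$ and $\lolli$. MALL also has the additive ones, among them $\oplus$. A calculus is \emph{affine} if it has weakening and \emph{linear} otherwise. Intuitionistic sequents have one formula on the right. First-order languages include propositional atoms, as nullary predicates. We write $\Gamma^*$ for the tensor of a multiset $\Gamma$, with $\emptyset^*=\one$, and $p^k$ for the tensor of $k$ copies of $p$. Formulas and multisets are always written out in full in the input.

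\begin{definition}
Let $\CC$ be \NP, \PS\ or \NEXP. A \emph{\CC-logic} is a version of MLL or MALL (linear or affine, classical or intuitionistic, propositional or first-order) whose provability problem is \CC-complete. In the cases \PS\ and \NEXP\ we require it to be a version of MALL.
\end{definition}

For instance, MLL, Intuitionistic MLL, Affine MLL and First-Order MLL are \NP-logics~\cite{Kanovich,LMSS,LSh}. MALL and Affine MALL are \PS-logics~\cite{LMSS,Das}. Linear First-Order MALL with function symbols is a \NEXP-logic~\cite{LSc,LSh}.

These calculi have cut elimination. We also use the following elementary facts.
\begin{description}
\item[(L1)] $\vdash A\otimes B$ iff $\vdash A$ and $\vdash B$. For an atom $q$, $\vdash A\oplus q$ iff $\vdash A$. To see this, inspect the last rule of a cut-free proof, noting that neither the empty sequent nor $\vdash q$ is provable.
\item[(L2)] Substituting $\one$ for propositional atoms preserves provability. Every formula built from $\one$, $\otimes$ and $\lolli$ is provably equivalent to $\one$.
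\item[(L3)] The rules $\otimes$L and $\lolli$R are invertible. Every sequent can be turned in polynomial time into an equiprovable sequent $\vdash F$.
\end{description}

The fragment MULT has the grammar $A::=\one\mid p\mid A\otimes A$ and intuitionistic sequents. Let $\flat(X)$ be the multiset of atom occurrences in a formula or multiset $X$. Then $X\vdash A$ holds in Linear MULT iff $\flat(X)=\flat(A)$, and in Affine MULT iff $\flat(X)\supseteq\flat(A)$~\cite[Section~2.4]{Tr20}.

\subsection{Satisfiability in linear and affine reasoning}

In the rest of this section, \LOG\ is a \CC-logic. A \emph{product} is a non-empty tensor of propositional atoms. A \emph{process} is a formula $A\lolli B$ where $A$ and $B$ are products. Applying it to a multiset containing $\flat(A)$ replaces $\flat(A)$ with $\flat(B)$.

Let $\Gamma$ be a multiset of products and processes. A \emph{run} of $\Gamma$ starts from the atoms of the products of $\Gamma$ and applies processes of $\Gamma$, each occurrence at most once. We say that $\Gamma$ \emph{covers} a product $D$ if some run ends in a multiset containing $\flat(D)$. The next lemma is the familiar reading of Horn sequents as rewriting~\cite{Kanovich}.

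\begin{lemma}\label{lem:horn}
If some run of $\Gamma$ applies all the processes and ends in exactly $\flat(D)$, then $\Gamma\vdash D$. If $\Gamma\vdash D$, then $\Gamma$ covers $D$.
\end{lemma}
\begin{proof}
For the first claim, decompose the products into atoms with $\otimes$L and use induction on the run. The empty run needs only axioms and $\otimes$R. If the run begins with $A\lolli B$, apply $\lolli$L to $\flat(A)\vdash A$ and to the sequent given by the rest of the run.

For the second claim, we show that if $\Gamma\vdash\Delta$ and $\Delta$ consists of products, then $\Gamma$ covers a member of $\Delta$. All sequents in a cut-free proof have this form, and we use induction on such a proof. Axioms, exchange, weakening and $\otimes$L are immediate. In $\otimes$R, either a premise covers a side formula, or the two disjoint contexts cover the two factors and we concatenate their runs. In $\lolli$L, the premises are $\Gamma_1\vdash A,\Delta_1$ and $\Gamma_2,B\vdash\Delta_2$. If $\Gamma_1$ covers a member of $\Delta_1$ we are done. Otherwise it covers $A$. We perform that run, apply $A\lolli B$, and continue with a run of $\Gamma_2,B$ that covers a member of $\Delta_2$.
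\end{proof}

Our reductions use the resources
\[\rho_j=(a_j\lolli b_j)\otimes(b_j\lolli a_j),\]
where the $a_j$ and $b_j$ are distinct atoms. A goal can test for the presence of $\rho_j$. On the other hand, its two processes cancel, so the same goal can absorb any set of these resources without weakening.

\begin{lemma}\label{lem:sat}
Let $\varphi$ be a CNF formula over $z_1,\dots,z_k,y_1,\dots,y_l$, with $k\ge0$, in which no $z_j$ is negated. One can compute in polynomial time a formula $\gamma_\varphi$, built from atoms, $\otimes$ and $\lolli$, such that for all $J\subseteq\{1,\dots,k\}$,
\[\{\rho_j\mid j\in J\}\vdash\gamma_\varphi\quad\text{iff}\quad\varphi[J]\text{ is satisfiable}.\]
Here $\varphi[J]$ is obtained by setting $z_j$ to true for $j\in J$ and to false otherwise.
\end{lemma}
\begin{proof}
We may assume that $\varphi$ has $r\ge1$ clauses, all non-empty. Treat the literals $z_j,y_h,\bar y_h$ as distinct atoms, and take further atoms $v_1,\dots,v_l,c_1,\dots,c_r,e$. Let $M=\{a_1,\dots,a_k,v_1,\dots,v_l\}$. Let $H$ consist of the processes
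\[b_j\lolli z_j^r,\qquad v_h\lolli y_h^r,\qquad v_h\lolli\bar y_h^r,\qquad \ell\lolli c_t,\]
for all $j$, $h$, $t$ and all literals $\ell$ of the $t$-th clause. Let $H_L$ and $H_R$ be the multisets of atoms on the left and on the right sides of $H$. Put
\begin{align*}
K&=\{a_1,b_1,\dots,a_k,b_k\},& c&=c_1\otimes\dots\otimes c_r,\\
\pi&=c\lolli\bigl(c\otimes e\otimes(H_L\uplus K)^*\bigr),& D&=(M\uplus\{e\}\uplus H_R\uplus K)^*,
\end{align*}
and $\gamma_\varphi=(M\uplus H\uplus\{\pi\})^*\lolli D$. By (L3), the sequent of the lemma is equiprovable with $\Gamma_J\vdash D$, where $\Gamma_J$ consists of $M$, $H$, $\pi$ and the two processes of each $\rho_j$ with $j\in J$.

Suppose that an assignment satisfies $\varphi[J]$. A run can produce $r$ copies of each true literal, using $a_j\lolli b_j$ for $j\in J$. It can then produce every $c_t$ and apply $\pi$. This releases $H_L\uplus K$, which contains the inputs of all the processes not yet applied. Apply them all. Over the whole run, $H$ removes $H_L$ and adds $H_R$, the process $\pi$ adds $\{e\}\uplus H_L\uplus K$, and each $\rho_j$ has no net effect. So the run ends in $\flat(D)$, and $\Gamma_J\vdash D$ by Lemma~\ref{lem:horn}.

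Suppose that $\Gamma_J\vdash D$. By Lemma~\ref{lem:horn}, some run produces $e$, and so applies $\pi$. Consider the part of this run before $\pi$. It produces a literal of every clause. It has only one $v_h$, so it does not produce both $y_h$ and $\bar y_h$. It produces $z_j$ only after $b_j$, and hence only if $j\in J$. The literals it produces therefore extend to an assignment satisfying $\varphi[J]$.
\end{proof}

\subsection{Two conditions in one goal}

A \emph{\CC-condition} is a property of the input that belongs to \CC. In an indexed family of conditions, the index is part of the input.

\begin{lemma}\label{lem:switch}
Let $U_i,V_i$, for $1\le i\le n$, be \CC-conditions, where $n$ is computable in polynomial time and polynomially bounded. From the input one can compute in polynomial time formulas $\kappa_i,\delta_i$ such that:
\begin{enumerate}
\item[(a)] $\vdash\delta_i$ iff $U_i\land V_i$.
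\item[(b)] If $V_i$, then $\kappa_i\vdash\delta_i$. If $X\vdash\delta_i$ for some $X\subseteq\{\kappa_1,\dots,\kappa_n\}$, then $V_i$.
\item[(c)] For $i<n$ and $X\subseteq\{\kappa_i\}$, we have $X,\kappa_n\vdash\delta_i\otimes\kappa_n$ iff $X\vdash\delta_i$.
\end{enumerate}
If \CC\ is \PS\ or \NEXP, one can also obtain (a) and (b) with all the $\kappa_i$ equal to a single atom $q$.
\end{lemma}
\begin{proof}
We first choose formulas with $\vdash\alpha_i$ iff $U_i$, with $\vdash\beta_i$ iff $V_i$, and with $\kappa_i\vdash\alpha_i$. For \NP, reduce the conditions to satisfiability and obtain $\alpha_i,\beta_i$ from Lemma~\ref{lem:sat} with $k=0$. Use disjoint sets of atoms for the $2n$ formulas, and put $\kappa_i=\alpha_i$. For the other classes, the hardness of provability and (L3) give $F_i,\beta_i$ with $\vdash F_i$ iff $U_i$, and $\vdash\beta_i$ iff $V_i$. Let $\kappa_i$ be a fresh atom and $\alpha_i=F_i\oplus\kappa_i$. This works by (L1).

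Put $\delta_i=\alpha_i\otimes\beta_i$. Then (a) follows from (L1), and the first half of (b) from $\otimes$R. Suppose $X\vdash\delta_i$, and substitute $\one$ for all atoms of $\kappa_1,\dots,\kappa_n$. This leaves $\beta_i$ unchanged and makes every member of $X$ provable, by (L2). Cutting them gives $\vdash\alpha_i'\otimes\beta_i$ for some $\alpha_i'$, so $\vdash\beta_i$. These arguments still apply if the fresh atoms $\kappa_i$ coincide.

In (c), one direction is $\otimes$R. For the other, substitute $\one$ for the atoms of $\kappa_n$, which occur neither in $X$ nor in $\delta_i$, and use (L2).
\end{proof}

\section{Individual resource games and decision problems}\label{sec:games}

The definitions are those of~\cite{Tr20}.

\begin{definition}
An \emph{individual resource game} over \LOG\ has players $1,\dots,n$. Player~$i$ has a formula $\gamma_i$ as her goal and a finite multiset of formulas $\epsilon_i$ as her endowment. A \emph{profile} is a tuple $P=(P_1,\dots,P_n)$ with $P_i\subseteq\epsilon_i$. Its \emph{outcome} is $\out(P)=\biguplus_iP_i$. A multiset $X$ \emph{satisfies} Player~$i$ if $X\vdash\gamma_i$.
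\end{definition}

A deviation of Player~$i$ replaces $P_i$ with some $C_i\subseteq\epsilon_i$. Under \emph{dichotomous} preferences, it is profitable if the new outcome satisfies her and the old one does not. Under \emph{parsimonious} preferences, it is also profitable if her satisfaction is unchanged and $C_i\subsetneq P_i$. A \emph{Nash equilibrium} is a profile without profitable deviations. A \emph{redistribution} is a tuple of endowments with the same multiset union as $(\epsilon_1,\dots,\epsilon_n)$.

Each of the following problems takes a game and a profile $P$ as input.
\begin{description}
\item[\textsf{NASH EQUILIBRIUM} (\NE).] Is $P$ a Nash equilibrium?
\item[\textsf{RATIONAL ELIMINATION} (\RE).] Is there a redistribution under which no Nash equilibrium has outcome $\out(P)$?
\item[\textsf{RATIONAL CONSTRUCTION} (\RC).] Is there a redistribution under which some Nash equilibrium has outcome $\out(P)$?
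\end{description}
We write $\NE_n$, $\RE_n$ and $\RC_n$ for the restrictions to exactly $n$ players. With one player there is nothing to redistribute, so $\RC_1$ is $\NE_1$ and $\RE_1$ is its complement.

Throughout, $O=\out(P)$ and $E=\biguplus_i\epsilon_i$. The \emph{empty profile} is $(\emptyset,\dots,\emptyset)$. Partitions may have empty parts. The answers to \RE\ and \RC\ depend only on $O$, $E$ and the goals, so reductions need not say who owns the resources initially.

For $X\subseteq Y$, let $\reach_i(X,Y)$ mean that some $Z$ with $X\subseteq Z\subseteq Y$ satisfies Player~$i$. Let $\reach_i^-(X,Y)$ mean the same with $Z\ne Y$. In a \CC-logic both are \CC-conditions, since one can guess $Z$.

\begin{lemma}\label{lem:ne}
Player~$i$ has no profitable deviation from $P$ exactly in the following cases.
\begin{enumerate}
\item[(a)] If preferences are dichotomous or $P_i=\emptyset$: when $O\vdash\gamma_i$ or $\lnot\reach_i(O\setminus P_i,(O\setminus P_i)\uplus\epsilon_i)$.
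\item[(b)] If preferences are parsimonious and $P_i\neq\emptyset$: when $O\vdash\gamma_i$ and $\lnot\reach^-_i(O\setminus P_i,O)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the only way to profit is to become satisfied. In (b), an unsatisfied player profits from playing $\emptyset$, whether or not this satisfies her. A satisfied player profits exactly when she contributes strictly less and stays satisfied.
\end{proof}

The next lemma is from~\cite[Section~4.2]{Tr20}, where it adapts a result of~\cite{HTW}.

\begin{lemma}\label{lem:re}
Under either kind of preferences, $P$ is rationally eliminable iff some player has a profitable deviation when she owns all of $E$ and contributes $O$.
\end{lemma}
\begin{proof}
When one player owns $E$, only one profile has outcome $O$. This gives the right-to-left direction. Conversely, take a redistribution that eliminates $P$. As $O\subseteq E$, it has a profile with outcome $O$, from which some player profitably deviates to an outcome $Z$. If she owns $E$, she can also move from $O$ to $Z$. Her satisfaction changes in the same way, and if the first deviation reduced her contribution then $Z\subsetneq O$. So this move is profitable too.
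\end{proof}

\begin{lemma}\label{lem:rc}
Let $S$ be the set of players satisfied by $O$.
\begin{enumerate}
\item[(a)] Suppose that preferences are dichotomous or $O=\emptyset$. Then $P$ is rationally constructible iff $S\ne\emptyset$ or there are partitions $(O_i)_{i\le n}$ of $O$ and $(R_i)_{i\le n}$ of $E\setminus O$ with $\lnot\reach_i(O\setminus O_i,O\uplus R_i)$ for all $i$.
\item[(b)] Suppose that preferences are parsimonious and $O\ne\emptyset$. Then $P$ is rationally constructible iff there is a partition $(O_i)_{i\in S}$ of $O$ with $\lnot\reach_i^-(O\setminus O_i,O)$ for all $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A redistribution together with a profile of outcome $O$ amounts to two partitions as in (a): Player~$i$ owns $O_i\uplus R_i$ and contributes $O_i$. In (a), if $S\neq\emptyset$, give everything to a member of $S$. If $S=\emptyset$, apply Lemma~\ref{lem:ne}(a). In (b), necessity follows from Lemma~\ref{lem:ne}(b), noting that $\reach_i^-(O,O)$ is false. For sufficiency, give $E\setminus O$ to a member of $S$. The players outside $S$ then own nothing, and those in $S$ have no profitable deviation by Lemma~\ref{lem:ne}.
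\end{proof}

\section{Dichotomous preferences}\label{sec:dicho}

Preferences are dichotomous in this section. Several reductions start from an expression
\begin{equation}\label{eq:diff}
\bigvee_{i=1}^n(V_i\land\lnot U_i)
\end{equation}
in \CC-conditions. With $n$ fixed, such expressions define the class $\BH_{2n}(\CC)$. With $n$ polynomial in the input, they define \cl{P^{C||}} (Appendix~\ref{app}).

\subsection{Finding Nash equilibria}

\subsubsection{Hardness}

\begin{proposition}\label{prop:ne-hard}
Let $n\ge1$. In a \CC-logic, $\NE_n$ is $\coBH_{2n}(\CC)$-hard and \NE\ is \cl{P^{C||}}-hard. In Linear MULT, $\NE_n$ is \coNP-hard.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:switch} to~\eqref{eq:diff}. Give Player~$i$ the goal $\delta_i$ and the endowment $\{\kappa_i\}$. She has a profitable deviation from the empty profile iff $\kappa_i\vdash\delta_i$ and $\not\vdash\delta_i$, that is, iff $V_i\land\lnot U_i$. So the empty profile is an equilibrium iff~\eqref{eq:diff} is false. Since \cl{P^{C||}} is closed under complement, the first two claims follow.

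For Linear MULT we use \textsc{Exact Cover}~\cite{GJ}, with the elements of the universe as atoms. The goal of Player~1 is the tensor of the universe, and she owns the tensor of each given set. Any other player has goal $\one$ and owns nothing. The empty profile is an equilibrium iff there is no exact cover.
\end{proof}

\subsubsection{Algorithms}

\begin{proposition}\label{prop:ne-easy}
In a \CC-logic, $\NE_n$ is in $\coBH_{2n}(\CC)$ and \NE\ is in \cl{P^{C||}}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ne}(a), the complement has the form~\eqref{eq:diff}, where $U_i$ is $O\vdash\gamma_i$ and $V_i$ is $\reach_i(O\setminus P_i,(O\setminus P_i)\uplus\epsilon_i)$.
\end{proof}

\subsection{Elimination}

\subsubsection{Algorithms}

\begin{proposition}\label{prop:re-easy}
In a \CC-logic, $\RE_n$ is in $\BH_{2n}(\CC)$ and \RE\ is in \cl{P^{C||}}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:re}, $P$ is eliminable iff $\bigvee_i\bigl(\reach_i(\emptyset,E)\land O\not\vdash\gamma_i\bigr)$.
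\end{proof}

\subsubsection{Hardness}

\begin{proposition}\label{prop:re-hard}
Let $n\ge1$. In a \CC-logic, $\RE_n$ is $\BH_{2n}(\CC)$-hard and \RE\ is \cl{P^{C||}}-hard. In Linear MULT, $\RE_n$ is \NP-hard.
\end{proposition}
\begin{proof}
Take the games of Proposition~\ref{prop:ne-hard}. In the first, $\reach_i(\emptyset,E)$ is equivalent to $V_i$ by Lemma~\ref{lem:switch}(b). So the empty profile is eliminable iff~\eqref{eq:diff} holds. In the second, the players other than Player~1 are satisfied by $\emptyset$. So the empty profile is eliminable iff there is an exact cover.
\end{proof}

\subsection{Construction}

\subsubsection{Hardness}

\begin{proposition}\label{prop:rc-hard}
In an \NP-logic, $\RC_n$ is \cl{\Sigma_2^p}-hard for every $n\ge2$. In a \CC-logic where \CC\ is \PS\ or \NEXP, $\RC_n$ is $\coBH_2(\CC)$-hard for every $n\ge1$.
\end{proposition}
\begin{proof}
Given a CNF formula $\psi(x_1,\dots,x_m,\vec y)$ with $m\geq1$, it is \cl{\Sigma_2^p}-complete to decide whether some assignment of the $x_j$ makes it unsatisfiable~\cite{Wrathall}. Obtain $\psi^+$ by replacing the literal $x_j$ with $z_j$ and the literal $\lnot x_j$ with $z_{m+j}$. With new variables $w_j$, put
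\begin{align*}
\varphi_1&=\psi^+\land\bigwedge_{j\le m}(z_j\lor z_{m+j}),\\
\varphi_2&=(w_1\lor\dots\lor w_m)\land\bigwedge_{j\le m}\bigl((\lnot w_j\lor z_j)\land(\lnot w_j\lor z_{m+j})\bigr),\\
\varphi_i&=z_1\lor\dots\lor z_{2m}\qquad(3\le i\le n).
\end{align*}
Let $\gamma_i=\gamma_{\varphi_i}$ as in Lemma~\ref{lem:sat}, let $E=\{\rho_1,\dots,\rho_{2m}\}$, and take the empty profile. It satisfies nobody, and the satisfiability of $\varphi_i[J]$ is monotone in $J$. By Lemma~\ref{lem:rc}(a), the profile is constructible iff $\{1,\dots,2m\}$ has a partition $(J_i)$ with every $\varphi_i[J_i]$ unsatisfiable.

In such a partition, $J_i=\emptyset$ for $i\ge3$, and $J_2$ contains no pair $\{j,m+j\}$. So $J_1$ contains a set $J$ with exactly one member of each pair. The set $J$ describes an assignment of the $x_j$. By monotonicity $\varphi_1[J]$ is unsatisfiable, so this assignment makes $\psi$ unsatisfiable. Conversely, given such an assignment, let $J_1$ index its true literals and $J_2$ its false literals.

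For the second claim, apply the last part of Lemma~\ref{lem:switch} to one pair $U,V$, obtaining $q$ and $\delta$. Give every player the goal $\delta$, and let $E=\{q\}$. Whoever owns $q$, the empty profile is an equilibrium iff $\lnot(V\land\lnot U)$.
\end{proof}

\begin{proposition}\label{prop:rc-aff-hard}
In Affine MULT, \RC\ is \NP-hard.
\end{proposition}
\begin{proof}
\textsc{Bin Packing} is \NP-hard with numbers in unary~\cite{GJ}. Given sizes $s_1,\dots,s_k$ and $n$ bins of capacity $B$, let $E=\{p^{s_1},\dots,p^{s_k}\}$ and give $n$ players the goal $p^{B+1}$. The empty profile is constructible iff $E$ can be distributed so that nobody has more than $B$ occurrences of $p$.
\end{proof}

The linear case takes more work. The reduction needs a resource to have unrelated effects on different players. We force each player to own many copies of one bundle, so that she can adjust her total by multiples of its size. Only residues modulo that size then matter to her, and the Chinese remainder theorem lets us choose the residues for each player independently.

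\begin{proposition}\label{prop:rc-lin-hard}
In Linear MULT, $\RC_n$ is \NP-hard for every $n\ge2$, even with a single atom.
\end{proposition}
\begin{proof}
We reduce from \textsc{Set Splitting}~\cite{GJ}. We are given vertices $1,\dots,m$ and non-empty edges of size at most three, and we ask for a $2$-colouring with no monochromatic edge.

\emph{Step 1: one weight function per player.}
Let $K=m^4+1$. For a set $Y$ of vertices, put
\[c(Y)=\sum_{v\in Y}(1+Kv+K^2v^2+K^3v^3).\]
The digits of $c(Y)$ in base $K$ are $|Y|$ and the first three power sums of $Y$. By Newton's identities, $c(Y)=c(e)$ implies $Y=e$ for every edge $e$. Let $\tau=2c(\{1,\dots,m\})+1$.

Create an item for each vertex $v$, with weights $w_1(v)=w_2(v)=c(\{v\})$. Create two items $e^1,e^2$ for each edge $e$, with $w_1(e^1)=w_2(e^2)=\tau-c(e)$. All other values of $w_1,\dots,w_n$ are $\tau$. Call a partition $(I_1,\dots,I_n)$ of the items \emph{safe} if, for every $i$, no subset of $I_i$ has $w_i$-weight $\tau$.

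A safe partition must put each $e^i$ in $I_i$ and each vertex in $I_1$ or $I_2$. Consider any partition that does so, and let $i\in\{1,2\}$. The vertices together weigh less than $\tau/2$, and each $e^i$ weighs more than $\tau/2$. So a subset of $I_i$ has weight $\tau$ iff it consists of one item $e^i$ and a set $Y$ of vertices with $c(Y)=c(e)$, that is, $Y=e$. Hence a safe partition exists iff the required colouring exists.

\emph{Step 2: one resource per item.}
Let $k$ be the number of items, and put $u_i=1+i\cdot n!\cdot k\tau$ for $1\le i\le n$. These numbers are pairwise coprime. Indeed, a prime dividing $u_i$ and $u_h$, with $i<h$, divides $(h-i)\,n!\,k\tau$. It then divides $n!\,k\tau$, and so cannot divide $u_i$.

Let $M=u_1\cdots u_n$ and $T=(k+1)M$. By the Chinese remainder theorem, choose integers $s_j$ for the items and $t_i$ for the players such that
\begin{align*}
&1\le s_j\le M, && s_j\equiv w_i(j)\pmod{u_i}\ \text{ for all }i,\\
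&kM<t_i\le T, && t_i\equiv\tau\pmod{u_i},\qquad t_i\equiv0\pmod{u_h}\ \text{ for }h\ne i.
\end{align*}
The goal of Player~$i$ is $p^{t_i}$. The multiset $E$ contains one resource $p^{s_j}$ for each item $j$ and, in addition, $nT$ \emph{fillers} $p^{u_i}$ for each $i$. As $n$ is fixed, all these numbers are polynomially bounded. The empty profile satisfies nobody. We claim that it is constructible iff there is a safe partition.

Given a safe partition, give Player~$i$ the resources of the items in $I_i$ and all the fillers $p^{u_i}$. If she could satisfy her goal, some $J\subseteq I_i$ would have $w_i(J)\equiv\tau\pmod{u_i}$. Both numbers lie between $0$ and $k\tau<u_i$, so they would be equal. This contradicts safety.

Conversely, take a redistribution under which the empty profile is an equilibrium. Let $I_i$ be the set of items whose resources go to Player~$i$. For $h\ne i$, the number $u_i$ divides $t_h$, so Player~$h$ owns fewer than $t_h/u_i\le T$ fillers $p^{u_i}$. Thus Player~$i$ owns at least $T$ of them. Suppose that $w_i(J)=\tau$ for some $J\subseteq I_i$. Then $t_i-\sum_{j\in J}s_j$ is a multiple of $u_i$ between $0$ and $T$. Player~$i$ can therefore satisfy her goal with the resources of $J$ and some fillers, a contradiction. So $(I_i)$ is safe.
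\end{proof}

\subsubsection{Algorithms}

\begin{proposition}\label{prop:rc-easy}
In an \NP-logic, \RC\ is in \cl{\Sigma_2^p}. In a \CC-logic where \CC\ is \PS\ or \NEXP, \RC\ is in $\coBH_2(\CC)$.
\end{proposition}
\begin{proof}
In the first case, guess the partitions of Lemma~\ref{lem:rc}(a) and check the condition of that lemma with an \NP\ oracle.

In the second case, let $U$ say that $O$ satisfies some player. Let $V$ say that for all partitions $(O_i)$ of $O$ and $(R_i)$ of $E\setminus O$, some $i$ has $\reach_i(O\setminus O_i,O\uplus R_i)$. Both are \CC-conditions, because \CC\ is closed under universal quantification over strings of polynomial length. The profile is constructible iff $U\lor\lnot V$.
\end{proof}

\begin{proposition}\label{prop:rc-aff-easy}
In Affine MULT, \RC\ is in \NP, and $\RC_n$ is in \PT\ for every fixed $n$.
\end{proposition}
\begin{proof}
Accept if $O$ satisfies some player. Otherwise, by Lemma~\ref{lem:rc}(a) and weakening, we need a partition $(R_i)$ of $E\setminus O$ and atoms $p_1,\dots,p_n$ such that $p_i$ occurs more often in $\gamma_i$ than in $O\uplus R_i$. These can be guessed and checked. For fixed $n$ and input length $m$, try the at most $m^n$ tuples of atoms. For each tuple, go through the resources of $E\setminus O$ one at a time, maintaining the set of attainable vectors whose $i$-th entry counts $p_i$ in $R_i$. There are at most $(m+1)^n$ such vectors.
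\end{proof}

In Linear MULT, checking that a given redistribution works is \coNP-hard by Proposition~\ref{prop:ne-hard}. With two or more players, however, it is enough to consider special redistributions that are easy to check.

\begin{proposition}\label{prop:rc-lin-easy}
In Linear MULT, the restriction of \RC\ to games with at least two players is in \NP. The unrestricted problem is \cl{P^{NP[1]}}-complete.
\end{proposition}
\begin{proof}
Identify multisets of atoms with vectors in $\mathbb Q^d$, and put $g_i=\flat(\gamma_i)-\flat(O)$. If some $g_i$ is zero, Player~$i$ is satisfied and we accept. Assume that none is. Let $W$ be the multiset consisting of $-\flat(A)$ for each $A\in O$ and $\flat(A)$ for each $A\in E\setminus O$. Call a partition $(W_1,\dots,W_n)$ of a multiset of vectors \emph{good} if, for every $i$, no submultiset of $W_i$ sums to $g_i$. By Lemma~\ref{lem:rc}(a), $P$ is constructible iff $W$ has a good partition.

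Suppose that some $g_i$ and $g_h$ are linearly independent. Take a linear form $f$ with $f(g_i)=-1$ and $f(g_h)=1$. Put the vectors with $f\ge0$ in $W_i$ and the others in $W_h$. This partition is good, so we accept.

Otherwise all the $g_i$ span the same line $\Lambda$. Let $W^0$ consist of the vectors of $W$ that lie on $\Lambda$. We claim that $W$ has a good partition iff $W^0$ does. One direction is by restriction. For the other, take a linear form $f$ that vanishes on $\Lambda$ and on no vector of $W\setminus W^0$. It exists because the rational vector space of forms vanishing on $\Lambda$ is not a finite union of proper subspaces. Extend a good partition of $W^0$ by giving the vectors with $f>0$ to Player~1 and those with $f<0$ to Player~2. Since $f(g_1)=f(g_2)=0$, neither player can use a new vector in a sum that equals her target. So the extended partition is good.

A partition of $W^0$ can be checked in polynomial time. Choose a coordinate in which $g_1$ is non-zero. A vector of $\Lambda$ is determined by this coordinate, so we have $n$ subset sum problems over the integers. All their partial sums are bounded in absolute value by the input length, and dynamic programming solves them. This proves the first claim.

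With one player, \RC\ is \NE, which is in \coNP: guess a profitable deviation to refute it. So one \NP\ query, chosen according to the number of players, decides \RC. For hardness, take a polynomial-time machine that makes one \NP\ query. On a given input, compute the query and the output for both possible answers. If the output is constant, produce a fixed instance. If it equals the answer, use the \NP-hardness of $\RC_2$ (Proposition~\ref{prop:rc-lin-hard}). If it is the negation of the answer, use the \coNP-hardness of $\RC_1=\NE_1$ (Proposition~\ref{prop:ne-hard}).
\end{proof}

\section{Parsimonious preferences}\label{sec:parsi}

Preferences are now parsimonious. As observed in~\cite{Tr20}, the two kinds of preferences agree on whether the empty profile is an equilibrium; see Lemma~\ref{lem:ne}(a). It is the only profile with outcome $\emptyset$, and the reductions of Section~\ref{sec:dicho} need no other profile. \emph{All the lower bounds of Section~\ref{sec:dicho} therefore hold here too.} It remains to study non-empty outcomes.

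\subsection{Finding Nash equilibria}

\subsubsection{Hardness}

A player who contributes something is stable under a conjunction of two conditions, whereas a player who contributes nothing is stable under a disjunction. Having both kinds of players gives a stronger lower bound.

\begin{proposition}\label{prop:pne-hard}
In a \CC-logic, $\NE_n$ is $\mathsf{P}^{\CC||[2n]}$-hard for every $n\ge1$.
\end{proposition}
\begin{proof}
Let $L$ be in this class. For an input $x$, Lemma~\ref{lem:chain} gives a bit $b$ and \CC-conditions $T_1,\dots,T_{2n}$. The true conditions are $T_1,\dots,T_t$ for some $t\ge0$, and $x\in L$ iff $b+t$ is odd.

If $b=1$, use the first game of Proposition~\ref{prop:ne-hard} with $(V_i,U_i)=(T_{2i-1},T_{2i})$. The empty profile is an equilibrium iff $t$ is even.

If $b=0$, apply Lemma~\ref{lem:switch} with $(V_i,U_i)=(T_{2i},T_{2i+1})$ for $i<n$, and $(V_n,U_n)=(T_1,T_{2n})$. Let $\epsilon_i=\{\kappa_i\}$ for all $i$. Let $\gamma_i=\delta_i\otimes\kappa_n$ for $i<n$, and $\gamma_n=\delta_n$. Consider the profile in which only Player~$n$ contributes her resource. By Lemma~\ref{lem:switch}, a player $i<n$ has a profitable deviation iff $V_i\land\lnot U_i$, that is, iff $t=2i$. By Lemma~\ref{lem:ne}(b), Player~$n$ has none iff $\kappa_n\vdash\delta_n$ and $\not\vdash\delta_n$, that is, iff $0<t<2n$. So the profile is an equilibrium iff $t$ is odd.
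\end{proof}

\subsubsection{Algorithms}

\begin{proposition}\label{prop:pne-easy}
In a \CC-logic, $\NE_n$ is in $\mathsf{P}^{\CC||[2n]}$ and \NE\ is in \cl{P^{C||}}.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:ne} requires two queries per player, and they are determined by the input.
\end{proof}

\subsection{Elimination}

\begin{proposition}\label{prop:pre}
In a \CC-logic, $\RE_n$ is in $\BH_{2n}(\CC)$ for every $n\ge2$, and \RE\ is in \cl{P^{C||}}.
\end{proposition}
\begin{proof}
If $O=\emptyset$, use the expression of Proposition~\ref{prop:re-easy}. Otherwise, by Lemmas~\ref{lem:re} and~\ref{lem:ne}(b), $P$ is eliminable iff
\[\Bigl(\bigvee_i\reach_i^-(\emptyset,O)\Bigr)\lor\lnot\Bigl(\bigwedge_i O\vdash\gamma_i\Bigr).\]
Both brackets are \CC-conditions, so this has the form~\eqref{eq:diff} with two disjuncts.
\end{proof}

\subsection{Construction}

\subsubsection{Hardness}

\begin{proposition}\label{prop:prc-hard}
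In a \CC-logic where \CC\ is \PS\ or \NEXP, $\RC_n$ is $\BH_{2n}(\CC)$-hard for every $n\geq1$, and \RC\ is \cl{P^{C||}}-hard.
\end{proposition}
\begin{proof}
Apply the last part of Lemma~\ref{lem:switch} to~\eqref{eq:diff}. Let $\gamma_i=\delta_i$ and $O=E=\{q\}$. By Lemma~\ref{lem:rc}(b), the profile is constructible iff some $i$ has $q\vdash\delta_i$ and $\not\vdash\delta_i$. This is equivalent to~\eqref{eq:diff}.
\end{proof}

\subsubsection{Algorithms}

\begin{proposition}\label{prop:prc-easy}
In an \NP-logic, \RC\ is in \cl{\Sigma_2^p}. In a \CC-logic where \CC\ is \PS\ or \NEXP, $\RC_n$ is in $\BH_{2n}(\CC)$ for every $n\ge2$, and \RC\ is in \cl{P^{C||}}.
\end{proposition}
\begin{proof}
In the first case, guess a redistribution and a profile with outcome $O$, and apply Proposition~\ref{prop:pne-easy}.

In the second case, if $O=\emptyset$, use the expression $U\lor\lnot V$ of Proposition~\ref{prop:rc-easy}. It has the form~\eqref{eq:diff} with two disjuncts. Suppose now that $O\ne\emptyset$. Call a set $Y$ of players \emph{bad} if every partition $(O_i)_{i\in Y}$ of $O$ has some $i\in Y$ with $\reach_i^-(O\setminus O_i,O)$. This is a \CC-condition, and the empty set is vacuously bad. By Lemma~\ref{lem:rc}(b), $P$ is constructible iff the set $S$ of satisfied players is not bad.

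We identify $S$ by its size, using the standard census argument. For $1\le j\le n$, let $V_j$ say that at least $j$ players are satisfied. Let $U_j$ say that some set of at least $j$ satisfied players is bad. Both are \CC-conditions. If $S$ is bad, then $V_j$ implies $U_j$ for every $j$. If $S$ is not bad, then $j=|S|$ is positive and $V_j\land\lnot U_j$ holds. So constructibility is expressed by~\eqref{eq:diff}.
\end{proof}

\begin{proposition}\label{prop:prc-mult}
In Linear and in Affine MULT, instances of \RC\ with $O\ne\emptyset$ can be decided in polynomial time. Hence Propositions~\ref{prop:rc-aff-easy} and~\ref{prop:rc-lin-easy} also hold for parsimonious preferences.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:rc}(b). In the affine case, $\reach_i^-(O\setminus O_i,O)$ holds iff $O\setminus\{A\}\vdash\gamma_i$ for some $A\in O_i$. So $P$ is constructible iff for each $A\in O$ some $i\in S$ has $O\setminus\{A\}\not\vdash\gamma_i$. In the linear case, $\flat(\gamma_i)=\flat(O)$ for $i\in S$, so $\reach_i^-(O\setminus O_i,O)$ holds iff $O_i$ contains a formula without atoms. So $P$ is constructible iff $S\neq\emptyset$ and every formula of $O$ contains an atom. When $O=\emptyset$, the answer is the same as for dichotomous preferences.
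\end{proof}

\section{Examples}\label{sec:examples}

The two cases of Proposition~\ref{prop:rc-lin-easy} can be seen on small games in Linear MULT. In both, an authority wants the empty outcome to be stable.

\paragraph{Different recipes.}
Player~1 wants $\mathsf{flour}^2\otimes\mathsf{egg}$ and Player~2 wants $\mathsf{flour}\otimes\mathsf{egg}^2$. The authority gives Player~1 every bundle with at least as many eggs as units of flour, and gives the rest to Player~2. Neither player can then obtain the proportions she needs. This works whatever the bundles are.

\paragraph{The same recipe.}
Both players now want $\mathsf{flour}^2\otimes\mathsf{egg}^2$. The authority can dispose of the unbalanced bundles by giving those with more flour to one player and those with more eggs to the other. Only the balanced bundles matter. If these are two copies of $\mathsf{flour}\otimes\mathsf{egg}$, each player can receive one. If they are three copies, some player receives two and will contribute them, so the empty profile is not constructible.

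\section{Conclusions}\label{sec:concl}

\paragraph{Summary of the complexity results.}
The preceding bounds combine into the following classification.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcccc}
\toprule
&preferences&Affine MULT&Linear MULT&\NP-logics&\NEXP-logics\\
\midrule
\multicolumn{6}{l}{\emph{The number of players is part of the input}}\\
\NE&either&in \PT&\coNP&\cl{P^{NP||}}&\cl{P^{NEXP||}}\\
\RE&either&in \PT&\NP&\cl{P^{NP||}}&\cl{P^{NEXP||}}\\
\RC&dichotomous&\NP&\cl{P^{NP[1]}}&\cl{\Sigma_2^p}&$\coBH_2(\NEXP)$\\
\RC&parsimonious&\NP&\cl{P^{NP[1]}}&\cl{\Sigma_2^p}&\cl{P^{NEXP||}}\\
\midrule
\multicolumn{6}{l}{\emph{Fixed $n\ge1$}}\\
$\NE_n$&dichotomous&in \PT&\coNP&$\coBH_{2n}(\NP)$&$\coBH_{2n}(\NEXP)$\\
$\NE_n$&parsimonious&in \PT&\coNP&$\mathsf P^{\NP||[2n]}$&$\mathsf P^{\NEXP||[2n]}$\\
\midrule
\multicolumn{6}{l}{\emph{Fixed $n\ge2$}}\\
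$\RE_n$&either&in \PT&\NP&$\BH_{2n}(\NP)$&$\BH_{2n}(\NEXP)$\\
$\RC_n$&dichotomous&in \PT&\NP&\cl{\Sigma_2^p}&$\coBH_2(\NEXP)$\\
$\RC_n$&parsimonious&in \PT&\NP&\cl{\Sigma_2^p}&$\BH_{2n}(\NEXP)$\\
\bottomrule
\end{tabular}
\caption{\label{tab:main}Every entry other than ``in \PT'' states completeness under polynomial-time many-one reductions. $\RC_1$ is $\NE_1$, and $\RE_1$ is its complement.}
\end{table}

\begin{theorem}\label{thm:main}
In Affine MULT, in Linear MULT, in every \NP-logic and in every \NEXP-logic, the three problems have the complexity given in Table~\ref{tab:main}. In every \PS-logic they are \PS-complete, for both kinds of preferences, whether the number of players is fixed or not.
\end{theorem}
\begin{proof}
The upper bounds for \NE\ and \RE\ in MULT are those of~\cite[Table~5]{Tr20}: \PT\ in the affine case, and \coNP\ and \NP\ respectively in the linear case. The other bounds for \NE\ are Propositions~\ref{prop:ne-hard}, \ref{prop:ne-easy}, \ref{prop:pne-hard} and~\ref{prop:pne-easy}. Those for \RE\ are Propositions~\ref{prop:re-easy}, \ref{prop:re-hard} and~\ref{prop:pre}. Those for \RC\ are Propositions~\ref{prop:rc-hard}--\ref{prop:rc-lin-easy} and~\ref{prop:prc-hard}--\ref{prop:prc-mult}. The dichotomous lower bounds carry over as explained at the start of Section~\ref{sec:parsi}. For $\CC=\PS$, all the classes built from \CC\ in these propositions equal \PS.
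\end{proof}

For affine \NP-logics, the theorem shows that all the upper bounds of~\cite{Tr20} are tight. For linear \NP-logics none of them is, unless the polynomial hierarchy collapses. Under the same proviso, the bound \cl{\Sigma_2^p} for construction in Linear MULT is not tight. Moreover, a collapse of the Boolean hierarchy over \NP\ collapses the polynomial hierarchy~\cite{Kadin}. Barring this, each additional player makes \NE\ and \RE\ strictly harder in MLL.

The last theorem of~\cite{Tr20} states, without a detailed proof, that the three problems are \NEXP-complete for First-Order MALL. This statement requires a collapse.

\begin{corollary}
Let \LOG\ be a \NEXP-logic, such as linear First-Order MALL with function symbols. For either kind of preferences, each of \NE, \RE\ and \RC\ is \NEXP-complete iff $\NEXP=\cl{coNEXP}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, each problem is hard for both \NEXP\ and \cl{coNEXP}. So its membership in \NEXP\ implies the equality. Conversely, the equality gives $\cl{P^{NEXP||}}=\NEXP$, since one can guess the answers to the queries and verify each of them.
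\end{proof}

\paragraph{Comparison with the related literature.}
The closest work is~\cite{Tr20} and its conference version~\cite{Tr16}. We take from it the model, the problems and Lemma~\ref{lem:re}. The idea of endowing a player with the very formula she needs, which Lemma~\ref{lem:switch} refines, also appears there. Troquard later studied games over Affine MULT with players who dislike contention for resources~\cite{Tr24}. He proved that verification is \coNP-complete for those preferences, and that the existence of an equilibrium is \NP-complete for parsimonious ones. Those results concern other preferences or another problem, and do not overlap with our lower bounds.

Elimination and construction by redistribution come from electric Boolean games~\cite{HTW}. The class \cl{P^{NP||}} is also known to describe the constrained existence of equilibria in concurrent parity games~\cite{BBMU}.

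Several of our tools are classical. Wagner's method~\cite{Wagner} raises \NP\ lower bounds by means of nested conditions, and its use for these games was suggested in~\cite{Tr20}. Kanovich~\cite{Kanovich} proved the \NP-hardness of Horn sequents; Lemma~\ref{lem:sat} adds optional resources that leave the goal unchanged. Step~1 of Proposition~\ref{prop:rc-lin-hard} uses the common device of encoding edges by Sidon-type sequences. The one-dimensional problem in Proposition~\ref{prop:rc-lin-easy} is an algorithmic relative of colouring integers so that a target is not a monochromatic subset sum, whose extremal side is studied in~\cite{AE,CFP}.

\paragraph{Perspectives.}
Our results on MULT use the syntax of~\cite{Tr20}, where quantities are in effect written in unary. The dynamic programs of Propositions~\ref{prop:rc-aff-easy} and~\ref{prop:rc-lin-easy} depend on this, and we have not classified binary quantities. Another question is what happens when the authority may move only a limited number of resources. Lemma~\ref{lem:re} and the hyperplane argument both rely on unrestricted transfers.

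\appendix
\section{Elements of computational complexity}\label{app}

\NEXP\ is nondeterministic time $2^{m^{O(1)}}$ on inputs of length $m$. Each $\CC\in\{\NP,\PS,\NEXP\}$ is closed under polynomial-time many-one reductions, under conjunctions and disjunctions of polynomially many indexed conditions, and under existential quantification over strings of polynomial length. The classes \PS\ and \NEXP\ are also closed under universal quantification over such strings. For \NEXP, go through the exponentially many strings and guess an accepting computation for each.

The class $\BH_{2n}(\CC)$ consists of the unions of $n$ differences of languages in \CC. For $\CC=\NP$ it is level $2n$ of the Boolean hierarchy~\cite{Cai,KSW}. The class of complements is $\coBH_{2n}(\CC)$. In particular, $\coBH_2(\CC)=\CC\lor\cl{coC}$ consists of the unions of a language in \CC\ and a language in \cl{coC}. A polynomial-time choice between two expressions~\eqref{eq:diff} with at most $n$ disjuncts is again such an expression, since the choice can be made inside each condition.

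The class \cl{P^{C||}} consists of the languages decidable in polynomial time with non-adaptive queries to a language in \CC. In $\mathsf P^{\CC||[k]}$ there are at most $k$ queries, and \cl{P^{NP[1]}} is the case of one \NP\ query. The following normal form is the standard mind-change argument~\cite{KSW,Beigel,BussHay}. We include the proof because we also use it for \NEXP.

\begin{lemma}\label{lem:chain}
Let $L$ be decidable in polynomial time with $k=k(x)$ non-adaptive queries to a language $Q\in\CC$. There are a polynomial-time computable bit $b$ and \CC-conditions $T_1,\dots,T_k$, with $T_{j+1}$ implying $T_j$, such that $x\in L$ iff $b+|\{j\mid T_j\}|$ is odd.
\end{lemma}
\begin{proof}
Fix $x$. Let $f(a)$ be the output of the clocked machine when it receives the answers $a\in\{0,1\}^k$. Let $a^*$ be the correct answers, and order $\{0,1\}^k$ coordinatewise. Put $b=f(0)$. Let $T_j$ say that there is a chain $0=a_0<a_1<\dots<a_j\le a^*$ along which $f$ changes at each of the $j$ steps. This is a \CC-condition: guess the chain, and verify that the queries marked $1$ in $a_j$ belong to $Q$. Take such a chain with $j\ge0$ maximal. Then $f(a_j)=f(a^*)$, since otherwise $a^*$ would extend it. So $f(a^*)\equiv b+j\pmod 2$.
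\end{proof}

If $b=1$, add a true condition at the front of the list. Then, if necessary, add a false condition at the end to make the length even. After renumbering, $x\in L$ iff $\bigvee_i(T_{2i-1}\land\lnot T_{2i})$. So every language in \cl{P^{C||}} has the form~\eqref{eq:diff} with polynomially many disjuncts. The converse is immediate.

\begin{thebibliography}{99}\small

\bibitem{AE} N.~Alon and P.~Erd\H{o}s. Sure monochromatic subset sums. \emph{Acta Arithmetica}, 74, 1996.

\bibitem{Beigel} R.~Beigel. Bounded queries to SAT and the Boolean hierarchy. \emph{Theoretical Computer Science}, 84:199--223, 1991.

\bibitem{BBMU} P.~Bouyer, R.~Brenguier, N.~Markey, and M.~Ummels. Pure Nash equilibria in concurrent deterministic games. \emph{Logical Methods in Computer Science}, 11(2), 2015. arXiv:1503.06826.

\bibitem{BussHay} S.~R. Buss and L.~Hay. On truth-table reducibility to SAT. \emph{Information and Computation}, 91:86--102, 1991.

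\bibitem{Cai} J.-Y. Cai, T.~Gundermann, J.~Hartmanis, L.~Hemachandra, V.~Sewelson, K.~Wagner, and G.~Wechsung. The Boolean hierarchy I: Structural properties. \emph{SIAM Journal on Computing}, 17:1232--1252, 1988.

\bibitem{CFP} D.~Conlon, J.~Fox, and H.~T. Pham. Subset sums, completeness and colorings. arXiv:2104.14766, 2021.

\bibitem{Das} A.~Das. From QBFs to MALL and back via focussing: fragments of multiplicative additive linear logic for each level of the polynomial hierarchy. arXiv:1906.03611, 2019.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Girard} J.-Y. Girard. Linear logic. \emph{Theoretical Computer Science}, 50:1--101, 1987.

\bibitem{HTW} P.~Harrenstein, P.~Turrini, and M.~Wooldridge. Electric Boolean games: Redistribution schemes for resource-bounded agents. In \emph{AAMAS}, pages 655--663, 2015.

\bibitem{Kadin} J.~Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. \emph{SIAM Journal on Computing}, 17:1263--1282, 1988. Erratum in volume 20, 1991.

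\bibitem{Kanovich} M.~I. Kanovich. The complexity of Horn fragments of Linear Logic. \emph{Annals of Pure and Applied Logic}, 69:195--241, 1994.

\bibitem{KSW} J.~K\"obler, U.~Sch\"oning, and K.~W. Wagner. The difference and truth-table hierarchies for NP. \emph{Theoretical Informatics and Applications}, 21:419--435, 1987.

\bibitem{LMSS} P.~Lincoln, J.~Mitchell, A.~Scedrov, and N.~Shankar. Decision problems for propositional linear logic. \emph{Annals of Pure and Applied Logic}, 56:239--311, 1992.

\bibitem{LSc} P.~Lincoln and A.~Scedrov. First-order linear logic without modalities is NEXPTIME-hard. \emph{Theoretical Computer Science}, 135:139--153, 1994.

\bibitem{LSh} P.~Lincoln and N.~Shankar. Proof search in first-order linear logic and other cut-free sequent calculi. In \emph{LICS}, 1994.

\bibitem{Troelstra} A.~S. Troelstra. \emph{Lectures on Linear Logic}. CSLI Publications, 1992.

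\bibitem{Tr16} N.~Troquard. Nash equilibria and their elimination in resource games. In \emph{IJCAI}, pages 503--509, 2016.

\bibitem{Tr20} N.~Troquard. Individual resource games and resource redistributions. \emph{Journal of Logic and Computation}, 2020. arXiv:1802.00257.

\bibitem{Tr24} N.~Troquard. Existence and verification of Nash equilibria in non-cooperative contribution games with resource contention. arXiv:2403.20161, 2024.

\bibitem{Wagner} K.~W. Wagner. More complicated questions about maxima and minima, and some closures of NP. \emph{Theoretical Computer Science}, 51:53--80, 1987.

\bibitem{Wrathall} C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:23--33, 1976.

\end{thebibliography}

\end{document}
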